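\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\HP}{\mathcal{HP}}
\newcommand{\J}{\mathcal J}
\newcommand{\NN}{\mathcal N}
\newcommand{\Err}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Quantitative limits of harmonic neural networks]{Quantitative limits of harmonic neural networks:\\ {\small Sharp rates and the value of cancellation}}
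\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 41A30, 41A25, 31B05}
\keywords{Harmonic activation function, approximation of harmonic functions, shallow neural network, multivariate ridge function, cancellation}

\begin{abstract}
In this article, we determine how fast shallow networks with a harmonic activation function of $k$ variables can approximate harmonic functions of $d>k$ variables. For targets of smoothness $s$ on the ball, no activation gives a better worst-case rate than $n^{-s/(d-k)}$ with $n$ neurons, and one activation attains this rate. For the Newtonian potential, the optimal error is $\exp(-\Theta(n^{1/(d-k)}))$.

We further show that neurons which are not harmonic approximate harmonic functions strictly faster, at the price of cancellation. If each neuron has norm at most $\Lambda\geq n^C$, the optimal $L^2$-error has the exact order $(n\log\Lambda)^{-s/(d-k)}+n^{-s/\max\{d-k-1,\,1/2\}}$.
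\end{abstract}

\maketitle

\section{Introduction}

When a neural network is used to solve a partial differential equation, it is tempting to choose an architecture which satisfies the equation for all values of its weights. Park and Wojtowytsch \cite{PW} studied such an architecture for Laplace's equation. For $\sigma:\R^k\to\R$, they consider the functions on $\R^d$ given by
\[
\M_{\sigma,n}=\Big\{\sum_{i=1}^n a_i\,\sigma(\rho_iP_ix+b_i):\ a_i,\rho_i\in\R,\ b_i\in\R^k,\ P_i\in\R^{k\times d},\ P_iP_i^T=I\Big\}.
\]
We refer to the summands, including the factors $a_i$, as \emph{neurons}. If $\sigma$ is harmonic, so is every neuron, and the following holds \cite[Theorem 1.2]{PW}.

\begin{theorem*}[Park--Wojtowytsch]
Let $\sigma$ be harmonic and not a polynomial, and let $\Omega\subseteq\R^d$ be open and bounded. Then $\bigcup_n\M_{\sigma,n}$ has the same closure in $C^0(\overline\Omega)$ as the harmonic polynomials.
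\end{theorem*}

Two limitations are pointed out in \cite[Section 5]{PW}: the theorem gives no rate, and its proof relies on cancellation between very large terms. We find the best rate which any quantitative version of the theorem can have. We also find how much can be gained from cancellation, both with and without the harmonic constraint.

Let $B$ be the unit ball of $\R^d$ and $S$ the unit sphere, both with their uniform probability measures. For $s>0$, let $U^s$ be the set of harmonic functions on $B$ whose homogeneous expansion $u=\sum_lu_l$ satisfies
\[
\sum_{l=0}^\infty(l+1)^{2s}\|u_l\|_{L^2(B)}^2\leq1.
\]
Up to an equivalent norm, this is the harmonic part of the unit ball of $H^s(B)$. For $0<\Lambda\leq\infty$, let $\M_{\sigma,n}(\Lambda)$ consist of the networks in which each neuron has $L^2(B)$-norm at most $\Lambda$, and set
\[
\Err_n(\sigma,\Lambda)=\sup_{u\in U^s}\ \inf_{f\in\M_{\sigma,n}(\Lambda)}\|u-f\|_{L^2(B)}.
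\]
Since the targets have norm at most one, $\log\Lambda$ measures the number of leading digits which may cancel when the neurons are added. We write
\[
q=d-k
\]
throughout. Unless stated otherwise, constants are positive and depend only on $d$, $k$ and $s$.

\begin{theorem}\label{thm harmonic}
Let $2\leq k<d$ and $s>0$.
\begin{enumerate}
\item Every harmonic $\sigma:\R^k\to\R$ satisfies $\Err_n(\sigma,\infty)\geq c\,n^{-s/q}$ for all $n\geq2$.
\item There is a harmonic $\sigma_*:\R^k\to\R$, depending only on $k$, such that $\Err_n(\sigma_*,n^C)\leq C\,n^{-s/q}$ for all $n\geq2$.
\end{enumerate}
Both statements remain true if the error is measured in $C^0(\overline B)$ and $U^s$ is replaced by the harmonic extensions of the functions in the unit ball of $C^s(S)$.
\end{theorem}

The assumption $k<d$ is necessary, since for $k=d$ a single neuron with activation $\sigma_*$ approximates any harmonic polynomial arbitrarily well. The hard targets in Theorem \ref{thm harmonic} are chosen at random and depend on $n$. Our second result shows that the same exponent $1/q$ governs one explicit analytic function.

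\begin{theorem}\label{thm newton}
Let $2\leq k<d$, let $\Omega\subseteq\R^d$ be non-empty, open and bounded, and let $\Gamma(x)=|x-y|^{2-d}$ with $y\notin\overline\Omega$. The following hold with constants depending on $d,k,\Omega$ and $y$.
\begin{enumerate}
\item If $\sigma$ is harmonic and $f\in\M_{\sigma,n}$, then $\|\Gamma-f\|_{C^0(\overline\Omega)}\geq\exp(-Cn^{1/q})$.
\item If $\Omega=B$, some $f\in\M_{\sigma_*,n}$ satisfies $\|\Gamma-f\|_{C^0(\overline B)}\leq C\exp(-cn^{1/q})$.
\end{enumerate}
\end{theorem}

So far, all neurons were harmonic. One might expect that this costs nothing for harmonic targets, since a network could be projected onto the harmonic functions. However, the projection of a neuron generally depends on all $d$ variables. Our third result gives the cost of the constraint for all $k$ and a full range of $\Lambda$, with no logarithmic gap between the bounds.

\begin{theorem}\label{thm general}
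Let $1\leq k<d$, $s>0$ and $q_*=\max\{q-1,\frac12\}$. There is a constant $C_*\geq1$ such that the following hold for all $n\geq2$ and $n^{C_*}\leq\Lambda\leq\infty$.
\begin{enumerate}
\item Every continuous $\sigma:\R^k\to\R$ satisfies
\[
\Err_n(\sigma,\Lambda)\geq c\,\big((n\log\Lambda)^{-s/q}+n^{-s/q_*}\big).
\]
\item There is a smooth $\sigma:\R^k\to\R$, depending only on $k$, such that
\[
\Err_n(\sigma,\Lambda)\leq C\,\big((n\log\Lambda)^{-s/q}+n^{-s/q_*}\big).
\]
\end{enumerate}
\end{theorem}

Roughly speaking, the best harmonic networks gain nothing from large neurons, whereas general networks can trade neurons for digits. Only the product $n\log\Lambda$ matters until the gain saturates at $\log\Lambda\asymp n^{q/q_*-1}$. With neurons of polynomial size, harmonic activation is optimal up to a factor of exactly $(\log n)^{s/q}$. With unrestricted neurons, the best harmonic activation of $k$ variables is only as good as the best general activation of $k-1$ variables. For $k=d-1$, dropping the constraint improves the rate from $n^{-s}$ to $n^{-2s}$.

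All lower bounds are proved for sums $\sum_ig_i(P_ix)$ in which each neuron has its own harmonic or continuous profile $g_i$. In particular, Theorem \ref{thm general} also covers arbitrary inner weight matrices.

Approximation by such sums of ridge functions has a long history. On the whole unit ball of $H^s(B)$, the optimal rate is $n^{-s/q}$. This is due to Maiorov \cite{Mai} for $k=1$ and to Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{GSSV} for general $k$. Their lower bounds do not apply to the much smaller class $U^s$. The closest predecessor of Theorem \ref{thm general} is Oskolkov's work \cite{Osk} on $d=2$, $k=1$ and $\Lambda=\infty$. He showed that $n$ ridge functions with coalescing directions approximate harmonic functions almost as well as polynomials of degree $n^2$, and not better, which identifies the exponent $2s$ in that case. We are not aware of earlier sharp results on harmonic targets for $2\leq k<d$, or of results which determine the dependence on $\Lambda$.

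We borrow several tools. Maiorov's lower bound \cite{Mai} also rests on counting sign patterns, activation functions which encode all profiles appear in \cite{MP}, and the ridge expansion of Section \ref{sec transfer} goes back to \cite{LS,Pet}. The proof of Theorem \ref{thm newton} is a quantitative form of the classical apolarity argument \cite{IK}. The main new ingredients are the trace estimates of Section \ref{sec lower} and the sampling inequality of Proposition \ref{prop sampling}.

\section{Proof of Theorem \ref{thm harmonic}: Harmonic activation}

\subsection{A primer on spherical harmonics and null vectors}

Let $\Pi_l$ be the space of homogeneous polynomials of degree $l$ on $\R^d$, let $\HH_l$ be its harmonic subspace, and let $\HP_m=\bigoplus_{l\leq m}\HH_l$. We regard these as subspaces of $L^2(S)$ and complexify them when needed. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\infty$ refer to the sphere when applied to such polynomials.

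The following facts are standard \cite[Chapter 1]{DX}. The space $\HH_l$ is irreducible under $O(d)$ and has dimension $\asymp(l+1)^{d-2}$. The decomposition $\Pi_l=\HH_l\oplus\Pi_{l-2}$ is orthogonal, and we denote the component of $F\in\Pi_l$ in $\HH_l$ by $F^\sharp$. The reproducing kernel $K_{l,\omega}$ of $\Pi_l$ at $\omega\in S$ has squared norm $\dim\Pi_l$, so
\begin{equation}\label{eq nikolskii}
\|F\|_\infty^2\leq\dim\Pi_l\,\|F\|^2\leq(l+1)^{d-1}\|F\|^2\qquad\text{for }F\in\Pi_l.
\end{equation}
We write $C_l^\lambda$ for the Gegenbauer polynomials and set $\nu=d/2-1$. Let
\[
\NN=\big\{\tfrac12(\alpha+\ii\beta):\alpha,\beta\in\R^d\text{ orthonormal}\big\}=\big\{\zeta\in\C^d:\zeta\cdot\zeta=0,\ |\zeta|^2=\tfrac12\big\},
\]
where the dot product is bilinear. The $O(d)$-invariant average over $\zeta\in\NN$ is denoted by $\E$. For $F\in\Pi_l$ we have
\begin{equation}\label{eq circle}
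F(\alpha\cos\theta+\beta\sin\theta)=e^{-\ii l\theta}F(\zeta+e^{2\ii\theta}\bar\zeta).
\end{equation}
It follows that, for a subspace $E\subseteq\R^d$ and $x\in E+\ii E$,
\begin{equation}\label{eq growth}
|F(x)|\leq(|\re x|+|\im x|)^l\max_{S\cap E}|F|.
\end{equation}
This is clear if $\dim E=1$. Otherwise, a unimodular multiple of $x$ equals $r\alpha+\ii r'\beta=(r+r')\zeta+(r-r')\bar\zeta$ with orthonormal $\alpha,\beta\in E$ and $r\geq r'\geq0$. Here $(r+r')^2=|x|^2+2|\re x\wedge\im x|$, and \eqref{eq growth} follows from \eqref{eq circle} and the maximum principle.

For $\zeta\in\NN$, define
\[
\psi_\zeta(x)=(\alpha-\ii\beta)\cdot x,\qquad \kappa_l=\|\psi_\zeta^l\|^2=\prod_{j=1}^l\frac{j}{j+\nu}\asymp(l+1)^{-\nu},\qquad Y_{l,\zeta}=\kappa_l^{-1/2}\psi_\zeta^l\in\HH_l.
\]
Then $\psi_\zeta(\zeta)=1$ and $|\psi_\zeta|\leq1$ on $S$. For $F\in\Pi_l$, we have
\begin{equation}\label{eq beams}
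\langle F,Y_{l,\zeta}\rangle=\kappa_l^{1/2}F(\zeta),\qquad \E\,|\langle F,Y_{l,\zeta}\rangle|^2=\frac{\|F^\sharp\|^2}{\dim\HH_l}.
\end{equation}
For the first identity, expand $F$ in monomials in $\psi_\zeta$, $\overline{\psi_\zeta}$ and the remaining orthogonal coordinates. The coefficient of $\psi_\zeta^l$ is $F(\zeta)$, and rotation in the $(\alpha,\beta)$-plane shows that all other monomials are orthogonal to $\psi_\zeta^l$. The second identity is Schur's lemma.

\subsection{Approximation rates for harmonic networks}

We first state the lemma which produces hard targets. It is proved in Appendix \ref{app counting}.

\begin{lemma}\label{lem counting}
Let $e_1,\dots,e_D$ be orthonormal vectors in a real Hilbert space $X$, and let $Z$ be a Euclidean space. Let $V:Z\to X$ be a linear map which is a polynomial of degree at most $\ell\geq1$ in a parameter $\mathbf P\in\R^p$. For $\eta>0$, set
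\[
\Theta=V(V^*V+\eta)^{-1}V^*,\qquad\tau(\mathbf P,\eta)=\sum_{j=1}^D\langle\Theta e_j,e_j\rangle.
\]
Assume that $p\log(2D\ell\dim Z)\leq cD$ for a sufficiently small absolute constant $c$. Then there are signs such that $u^*=D^{-1/2}\sum_j\pm e_j$ satisfies
\[
\|u^*-V\phi\|^2+\eta\|\phi\|^2\geq\tfrac14
\]
for all $\phi\in Z$ and all $(\mathbf P,\eta)$ with $\tau(\mathbf P,\eta)\leq D/8$.
\end{lemma}

Note that $0\leq\Theta\leq I$ and $\tau\leq\operatorname{rank}V$. We always take $\mathbf P=(P_1,\dots,P_n)$ and $p=ndk$. The row space of $P_i$ is denoted by $E_i$.

\begin{proof}[Proof of Theorem \ref{thm harmonic}]
\textbf{Step 1.} In this step, we prove the lower bound in $L^2(B)$. Let $m=\lceil Ln^{1/q}\rceil$ for a large constant $L$, and let $\ell=m$. Take an $L^2(B)$-orthonormal basis $e_1,\dots,e_D$ of $\HP_m$, so that $D\asymp m^{d-1}$, and set
\begin{equation}\label{eq V harmonic}
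Z=\HP_\ell(\R^k)^n,\qquad V(g_1,\dots,g_n)=\sum_ig_i\circ P_i.
\end{equation}
For large $L$ we have $\tau\leq\dim Z\leq Cnm^{k-1}\leq D/8$. Since $q\leq d-2$, we also have $n\log m\leq CL^{-1}D$. Lemma \ref{lem counting} therefore applies. Letting $\eta\to0$, we obtain a unit vector $u^*\in\HP_m$ at distance at least $1/2$ from the range of $V$ for every $\mathbf P$.

The orthogonal projection of a harmonic network onto $\HP_m$ is its Taylor polynomial, which lies in this range. Hence $(m+1)^{-s}u^*\in U^s$ has distance at least $\frac12(m+1)^{-s}$ from $\M_{\sigma,n}$.

\textbf{Step 2.} For the uniform norm, we choose $m$ in the same way and work in $L^2(S)$. Let $e_1,\dots,e_D$ be normalized smooth bumps of scale $1/m$ with disjoint supports, where $D\asymp m^{d-1}$. For any choice of signs, $\|u^*\|_{C^s(S)}\leq Cm^s$ and $\|\nabla u^*\|\leq Cm$. The second bound gives $\|u^*-\pi u^*\|\leq1/4$, where $\pi$ is the projection onto $\HP_\ell$ and $\ell$ is a fixed large multiple of $m$.

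For large $L$, Lemma \ref{lem counting} again applies to \eqref{eq V harmonic}. For the resulting $u^*$ and every harmonic network $f$,
\[
\|u^*-f\|_\infty\geq\|\pi u^*-\pi f\|\geq\|u^*-\pi f\|-\tfrac14\geq\tfrac14.
\]
The harmonic extension of $cm^{-s}u^*$ is the required target.

\textbf{Step 3.} We now choose the subspaces for the upper bound. Let $m\geq1$ and $\eps=1/(20\sqrt m)$. Write $\R^d=\R^{k-2}\oplus\R^{q+2}$ and take $E_i=\R^{k-2}\oplus E_i'$, where the $E_i'$ form a $c\eps$-net in the Grassmannian of two-dimensional subspaces of $\R^{q+2}$. This manifold has dimension $2q$, so $Cm^q$ subspaces suffice.

Every two-dimensional subspace of $\R^d$ lies in some $\R^{k-2}\oplus E'$ with $\dim E'=2$, and a small rotation moves $E'$ into the net. Thus every point of $\NN$ is within distance $\eps$ of $\NN'=\NN\cap\bigcup_i(E_i+\ii E_i)$. We claim that
\begin{equation}\label{eq null sampling}
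\max_{\NN}|F|\leq2\max_{\NN'}|F|\qquad\text{for }F\in\HH_l,\ l\leq m.
\end{equation}
Suppose that the left-hand side equals $1$ and is attained at $\zeta$. For $v\in\C^d$ orthogonal to $\alpha$ and $\beta$, set $z(v)=\zeta+v-(v\cdot v)\bar\zeta$. Then $z(v)\cdot z(v)=0$ and $|z(v)|\leq(1+|v|^2)|\zeta|$. Hence $|F(z(v))|\leq e$ for $|v|\leq m^{-1/2}$, and the Schwarz lemma gives $|F(z(v))|\geq1-4\sqrt m\,|v|$ there.

A point $\zeta'\in\NN'$ with $|\zeta'-\zeta|\leq\eps$ has the form $\zeta'=t\,z(v)$ with $|v|\leq2\eps$. Comparing norms gives $|t|\geq(1+|v|^2)^{-1}$. Therefore $|F(\zeta')|\geq e^{-4m\eps^2}(1-8\sqrt m\,\eps)\geq1/2$, which proves \eqref{eq null sampling}.

\textbf{Step 4.} By \eqref{eq beams} and \eqref{eq null sampling}, we have $\|F\|\leq Cm^{d/2}\max_{\zeta\in\NN'}|\langle F,Y_{l,\zeta}\rangle|$ on $\HH_l$ for $l\leq m$. By the Hahn--Banach theorem, each $u_l\in\HH_l$ equals $\int_{\NN'}Y_{l,\zeta}\dd\mu(\zeta)$ for a complex measure of total variation at most $Cm^{d/2}\|u_l\|$. If $\zeta\in E_i+\ii E_i$, then $Y_{l,\zeta}$ is a harmonic polynomial in $P_ix$. Splitting the measures and taking real parts, we write any $u\in\HP_m$ as
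\begin{equation}\label{eq exact}
u=\sum_{i\leq Cm^q}g_i\circ P_i,\qquad g_i\in\HP_m(\R^k),\quad\|g_i\circ P_i\|_{L^2(B)}\leq Cm^{d/2}\|u\|_{L^2(B)}.
\end{equation}

By a theorem of Dzagnidze (see \cite{AG}), there is a harmonic $\sigma_*:\R^k\to\R$ whose translates are dense among all harmonic functions on $\R^k$ with respect to locally uniform convergence. Each term in \eqref{eq exact} is thus a uniform limit on $\overline B$ of single neurons.

Choose $m\asymp n^{1/q}$ so that there are at most $n$ terms. If $n$ is too small for this, the zero network suffices. In $L^2(B)$, truncation at degree $m$ gives an error of at most $m^{-s}$. In $C^0(\overline B)$, we use the maximum principle and Jackson's theorem on the sphere \cite[Chapter 4]{DX}, by which the unit ball of $C^s(S)$ lies within uniform distance $Cm^{-s}$ of $\HP_m$.
\end{proof}

\begin{remark}\label{rem every sigma}
Every non-polynomial harmonic $\sigma$ satisfies $\Err_n(\sigma,\infty)\leq Cn^{-s/(d-1)}$, by counting neurons in the argument of \cite{Mha,PW}. Choose $b$ at which no homogeneous Taylor term of $\sigma$ of degree at most $m$ vanishes identically. By varying $\rho$ and using irreducibility, we see that the degree $m$ Taylor polynomials of the functions $\sigma(\rho Px+b)$ span $\HP_m$. Select $\dim\HP_m\asymp m^{d-1}$ such functions $f_i$ whose Taylor polynomials form a basis. If $u\in\HP_m$ and $\sum_ia_if_i$ has Taylor polynomial $u(x/\eps)$, then $a_i=O(\eps^{-m})$ and $\sum_ia_if_i(\eps x)=u(x)+O(\eps)$.
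\end{remark}

\section{Proof of Theorem \ref{thm newton}: The Newtonian potential}

We construct a differential operator of order $O(n^{1/q})$ which annihilates a given network, but is not small on $\Gamma$.

\begin{proof}
\textbf{First claim.} Similarity transformations preserve $\M_{\sigma,n}$, so we may assume that $B\subseteq\Omega$ and $y=(r,0,\dots,0)$ with $r>1$. Write $x=(x_1,x')$. Let $Y=\sum_{j\leq l}Y_j$ be a complex harmonic polynomial on $\R^{d-1}$ with homogeneous parts $Y_j$, and set
\[
Q_Y(x)=\sum_{j=0}^lx_1^{l-j}\,Y_j(-\ii x').
\]
Then $Q_Y\in\Pi_l$ and $Q_Y(1,\ii\omega)=Y(\omega)$ for $\omega\in S^{d-2}$. The requirement that every $Q_Y\circ P_i^T$ be divisible by $|\cdot|^2$ imposes $n\dim\HH_l(\R^k)\leq Cnl^{k-2}$ linear conditions on a space of dimension at least $cl^{d-2}$. For $l=\lceil Cn^{1/q}\rceil$ with $C$ large, there is therefore a solution with $\|Y\|_{L^2(S^{d-2})}=1$.

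The operator $Q_Y(\partial)$ annihilates each neuron of $f$, since it acts on the harmonic profile as a multiple of the Laplacian. Hence the functional $\mathcal L(v)=Q_{\overline Y}(\partial)Q_Y(\partial)v(0)$ vanishes on $f$. By the generating function and Laplace's integral for Gegenbauer polynomials, the Taylor term of $\Gamma$ of degree $2l$ is
\[
r^{2-d-2l}\,C_{2l}^\nu(1)\int_{S^{d-2}}(x_1+\ii\omega\cdot x')^{2l}\dd\omega.
\]
As $C_{2l}^\nu(1)\geq1$, it follows that
\[
\mathcal L(\Gamma)=r^{2-d-2l}\,C_{2l}^\nu(1)\,(2l)!\int_{S^{d-2}}|Y|^2\dd\omega\geq r^{2-d-2l}(2l)!.
\]
By \eqref{eq nikolskii}, \eqref{eq growth} and Cauchy's estimates, the absolute values of the coefficients of $Q_Y$ and $Q_{\overline Y}$ sum to at most $C^l$. The derivatives of order $2l$ of a harmonic function $v$ at the origin are bounded by $(2ld)^{2l}\|v\|_{C^0(\overline B)}$ \cite[Theorem 2.10]{GT}. Thus $\mathcal L(\Gamma)=\mathcal L(\Gamma-f)\leq C^l(2l)!\,\|\Gamma-f\|_{C^0(\overline B)}$, which proves the claim.

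\textbf{Second claim.} The homogeneous expansion of $\Gamma$ converges geometrically on $\overline B$. We truncate it at degree $m\asymp n^{1/q}$ and apply \eqref{eq exact}.
\end{proof}

\section{Proof of Theorem \ref{thm general}: General activation}

Set
\[
m_*=\min\big\{(n\log\Lambda)^{1/q},\ n^{1/q_*}\big\}.
\]
We have to show that the optimal error is of order $m_*^{-s}$. Note that $m_*\leq n^2$ and $m_*^q\geq c\,n\log n$.

\subsection{From the ball to the sphere}\label{sec transfer}

The following lemma is a form of the expansion in \cite{LS,Pet}. It shows that the degrees can be treated separately once the subspaces $E_i$ are fixed.

\begin{lemma}\label{lem transfer}
There is a unitary map $\J=(\J_l)_{l\geq0}$ from $L^2(B)$ onto the external orthogonal sum $\bigoplus_l\Pi_l$ with the following properties.
\begin{enumerate}
\item The kernel $K_{l,\omega}$ in the $l$-th summand is the image of a polynomial in $\omega\cdot x$.
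\item If $g$ is continuous, then $\J_l(g\circ P_i)\in\operatorname{span}\{K_{l,\omega}:\omega\in S\cap E_i\}$.
\item $\J$ maps $\HH_l\subseteq L^2(B)$ onto the subspace $\HH_l$ of the $l$-th summand.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $C_l^{d/2}-C_{l-2}^{d/2}$ is the zonal kernel of $\HH_l$, we have $K_{l,\omega}(\omega')=C_l^{d/2}(\omega\cdot\omega')$. Set $U_{l,\omega}(x)=(1+2l/d)^{1/2}C_l^{d/2}(\omega\cdot x)$. The uniform measure on $B$ is a marginal of the uniform measure on $S^{d+1}$, where the $U_{l,\omega}$ are zonal harmonics. The addition formula on $S^{d+1}$ gives
\[
\langle U_{l,\omega},U_{l',\omega'}\rangle_{L^2(B)}=\delta_{ll'}\,C_l^{d/2}(\omega\cdot\omega')=\delta_{ll'}\langle K_{l,\omega},K_{l,\omega'}\rangle.
\]
The $U_{l,\omega}$ span all polynomials, and those with $\omega\in E_i$ span the polynomials in $P_ix$. Thus $U_{l,\omega}\mapsto K_{l,\omega}$ extends to a unitary map satisfying (1) and (2).

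The preimage of $F\in\HH_l$ is $\int_SF(\omega)U_{l,\omega}\dd\omega$. Only the leading term of $C_l^{d/2}$ contributes to this integral. The preimage is therefore homogeneous of degree $l$, and it equals $(1+2l/d)^{1/2}F$ on $S$. This proves (3).
\end{proof}

\subsection{The lower bound}\label{sec lower}

For $q=1$, we need polynomials which have a prescribed zero but are almost as large as possible inside the disc, as in \cite{Hal,LSV}. A proof is included in Appendix \ref{app complex}.

\begin{lemma}\label{lem halasz}
For each integer $r\geq1$, there is a polynomial $W_r$ of degree at most $r$ such that $W_r(1)=0$, $|W_r|\leq1$ on the closed unit disc, and $|W_r(1-t)|\geq1-4/(rt)$ for $0<t\leq1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm general}(1)]
\textbf{Step 1.} In this step, we set up Lemma \ref{lem counting}. Let $L$ be a large constant, $m$ the smallest even integer with $m\geq Lm_*$, and $\mathcal I=\{m+2,m+4,\dots,2m\}$. In $X=\bigoplus_{l\in\mathcal I}\Pi_l$, take an orthonormal basis $e_1,\dots,e_D$ of $\bigoplus_{l\in\mathcal I}\HH_l$. Then $D\asymp m^{d-1}$.

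Equip $Z_0=\Pi_{2m}(\R^k)^n$ with the norm of $L^2(S^{k-1})^n$ and consider the restriction operator
\[
R:\Pi_{2m}\to Z_0,\qquad RF=(F\circ P_i^T)_{i=1}^n.
\]
We have $\dim Z_0\leq Cnm^{k-1}$. For matrices $P_i$ with orthonormal rows, which we consider from now on, \eqref{eq nikolskii} gives $\|R\|^2\leq Cnm^{d-1}$. Let $\pi_l:\Pi_{2m}\to\Pi_l$ be the orthogonal projection and set $V_l=\pi_lR^*$ and $V=\bigoplus_{l\in\mathcal I}V_l$. Then $\Theta=\bigoplus_l\Theta_l$, where
\[
\Theta_l=V_lG_l^{-1}V_l^*,\qquad G_l=R\pi_lR^*+\eta.
\]
The hypothesis of Lemma \ref{lem counting} holds for large $L$, since $n\log(nm)\leq C(\log L)\,n\log n\leq C\frac{\log L}LD$.

\textbf{Step 2.} We show that a network $f$ whose neurons have norm at most $\Lambda'$ satisfies
\begin{equation}\label{eq coefficients}
(\J_lf)_{l\in\mathcal I}=V\phi\qquad\text{for some $\phi$ with }\|\phi\|^2\leq(\Lambda')^2\dim Z_0.
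\end{equation}
Let $w=\J_l(g_i\circ P_i)$. By Lemma \ref{lem transfer}(2), the value $\langle F,w\rangle$ for $F\in\Pi_l$ depends only on $G=F\circ P_i^T$. It therefore equals $\langle G\circ P_i,w\rangle$, which is bounded by $(\dim\Pi_{2m}(\R^k))^{1/2}\|G\|\,\|w\|$ due to \eqref{eq nikolskii}. We take the Riesz representative of this functional of $G$ as the component of $\phi$ with index $(i,l)$. Summing the squared norms gives \eqref{eq coefficients}.

Set $\Lambda'=(2m+1)^s\Lambda$. We will prove that $\tau\leq D/8$ for all choices of the $P_i$, either with $\eta^{-1}=8(\Lambda')^2\dim Z_0$ or with every $\eta>0$. In both cases, Lemma \ref{lem counting} shows that $\J^{-1}u^*$ has distance at least $1/\sqrt8$ from $\M_{\sigma,n}(\Lambda')$. Since $(2m+1)^{-s}\J^{-1}u^*\in U^s$ by Lemma \ref{lem transfer}(3), this proves the lower bound.

\textbf{Step 3.} Assume that $m_*=(n\log\Lambda)^{1/q}$ and choose $\eta$ as above. Since $\pi_l-\pi_{l-2}$ projects onto $\HH_l$ and $1-t\leq-\log t$, the contribution of degree $l$ to $\tau$ is
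\[
\tr\big((\pi_l-\pi_{l-2})\Theta_l\big)=\tr\big(I-G_l^{-1}G_{l-2}\big)\leq\log\det G_l-\log\det G_{l-2}.
\]
The right-hand side telescopes, as in the analysis of online least squares \cite[Chapter 11]{CL}. Hence
\[
\tau\leq\dim Z_0\,\log\big(1+\|R\|^2/\eta\big)\leq C\,nm^{k-1}\log(nm\Lambda)\leq C\,\frac{\log L}L\,D.
\]

\textbf{Step 4.} If $m_*=n^{1/q_*}$ and $q\geq2$, then $\tau\leq\operatorname{rank}V\leq Cnm^k\leq CL^{-1}D$ for every $\eta$.

\textbf{Step 5.} It remains to treat $q=1$ and $m\geq Ln^2$, where the rank gives no useful bound. The $E_i$ are now hyperplanes with unit normals $v_i$. For $l\in\mathcal I$ and most $\zeta\in\NN$, we construct a polynomial which is close to $\psi_\zeta^l$ and vanishes on all of them. Set
\[
\theta_i=|\psi_\zeta(v_i)|,\qquad r_i=\lceil\sqrt l/\theta_i\rceil,\qquad r=\sum_ir_i,\qquad\chi=\frac1{\sqrt l}\sum_i\frac1{\theta_i}.
\]
Each $\theta_i$ is distributed like $(x_1^2+x_2^2)^{1/2}$ for uniform $x\in S$. Its reciprocal is integrable, so $\E\chi\leq Cn/\sqrt l$.

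Suppose that $\chi\leq1/4$, so that $r\leq2\chi l\leq l/2$. Let $\psi_i$ be the composition of $\psi_\zeta$ with the reflection in $E_i$. Then $\psi_i=\psi_\zeta$ on $E_i$, $|\psi_i|\leq1$ on $S$, and $\psi_i(\zeta)=1-\theta_i^2$. Define
\[
F=\psi_\zeta^{\,l-r}\prod_{i=1}^n\Big(\psi_\zeta^{r_i}\,W_{r_i}(\psi_i/\psi_\zeta)\Big)\in\Pi_l.
\]
The polynomial $z^{r_i}W_{r_i}(z'/z)$ is bounded by one for $|z|=|z'|=1$, and hence on the bidisc. Each bracket is thus bounded by one on $S$. Together with Lemma \ref{lem halasz}, this gives
\[
\|F\|^2\leq\kappa_{l-r}\leq e^{2d\chi}\kappa_l,\qquad|F(\zeta)|\geq1-4\chi.
\]
Moreover, $F$ vanishes on every $E_i$, so $\Theta_lF=0$. Since $0\leq\Theta_l\leq I$, we obtain from \eqref{eq beams} that
\[
\langle\Theta_lY_{l,\zeta},Y_{l,\zeta}\rangle\leq1-\frac{\kappa_l|F(\zeta)|^2}{\|F\|^2}\leq C\chi.
\]
The bound $C\chi$ holds trivially if $\chi>1/4$. By \eqref{eq beams}, the contribution of degree $l$ to $\tau$ equals $\dim\HH_l\cdot\E\langle\Theta_lY_{l,\zeta},Y_{l,\zeta}\rangle$. Thus $\tau\leq Cnm^{-1/2}D\leq CL^{-1/2}D$ for every $\eta$.

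In all three cases, $\tau\leq D/8$ if $L$ is large.
\end{proof}

\subsection{The upper bound}

By duality, we need few subspaces with the following property: if $F\in\Pi_l$ is very small on them, then $F^\sharp$ is small, even though $F$ need not be.

\begin{proposition}\label{prop sampling}
Let $m\geq2$, $A\geq1$ and $\log m\leq T\leq m^{q-q_*}$. There is a union $\Sigma$ of at most $CAm^q/T$ subspaces of dimension $k$ such that
\[
\|F^\sharp\|\leq Ce^{-cA}\|F\|+e^{CT}\max_{\Sigma\cap S}|F|\qquad\text{for all real }F\in\Pi_l,\ l\leq m.
\]
\end{proposition}

The idea is to force the polynomial $w\mapsto F(\zeta+w\bar\zeta)$ to be small at many points of the unit disc. Its value $F(\zeta)$ at the origin is then small as well, and these values control $F^\sharp$ by \eqref{eq beams}. We use three lemmas, which are proved in Appendix \ref{app complex}.

\begin{lemma}\label{lem maximal}
For real $F\in\Pi_l$, write $F(\zeta+w\bar\zeta)=\sum_j\Phi_j(\zeta)w^j$ and set $M(\zeta)=\max_j(j+1)^{-d}|\Phi_j(\zeta)|$. Then $\E M^2\leq C(l+1)^{-\nu}\|F\|^2$.
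\end{lemma}

\begin{lemma}\label{lem grid}
There is $R_0=R_0(d)\geq6$ with the following property. Let $1\leq r\leq d$ and $N\geq1$ be integers. Let $g$ be a polynomial on $\C^r$ which is bounded by $1$ on the polydisc of radius $R_0$ and by $(8e)^{-dN}e^{-N}$ on $\{0,\frac1N,\dots,\frac{N-1}N\}^r$. Then $|g|\leq2e^{-N}$ on the polydisc of radius $3$.
\end{lemma}

\begin{lemma}\label{lem blaschke}
For $K\geq1$, the following holds with constants depending on $K$ and $d$. Let $\Phi$ be holomorphic on the unit disc with $|\Phi(w)|\leq M(1-|w|)^{-d-1}$. If $0<H\leq c$ and $w_1,\dots,w_J$ satisfy
\[
|1-w_j|\leq KH,\qquad1-|w_j|\geq\frac HK,\qquad|w_i-w_j|\geq\frac{H|i-j|}{KJ},
\]
then $|\Phi(0)|\leq Ce^{-cJH}M+C^J\max_j|\Phi(w_j)|$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop sampling}]
\textbf{Step 1.} We first describe the subspaces and the parameters. Write $x=(t,z,y)\in\R\times\R^q\times\R^{k-1}$ and let $E_\xi=\{z=t\xi\}$ for $\xi\in\R^q$. We take $\Sigma$ to be the union of the $E_\xi$ for $\xi$ in a finite set $\Xi$, together with their images under all permutations of the coordinates. Normalize $\|F\|=1$ and set $\delta=\max_{\Sigma\cap S}|F|$.

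If $A\geq T$, let $\Xi$ be a grid of mesh size $c/m$ in $[-1,1]^q$. Taking $t$ to be the coordinate of largest modulus, we see that every point of $S$ is within geodesic distance $1/(2m)$ of $\Sigma\cap S$. Bernstein's inequality gives $\|F\|_\infty\leq2\delta$, and we are done.

From now on, let $A<T$. For a small constant $c_0$ and a large constant $C_0$, chosen in this order, set
\[
h=\frac{c_0T}m,\qquad H=\max\Big\{h,\frac{c_0A}T\Big\}\leq c_0,\qquad J=\Big\lceil\frac AH\Big\rceil\leq CT,\qquad N=\lceil C_0T\rceil.
\]
We may assume that $\delta\leq(8e)^{-dN}e^{-N}$, since the assertion is trivial otherwise. In Steps 2--4, only the constants in the bounds for $|\Xi|$ depend on $C_0$.

By \eqref{eq nikolskii}, we have $\|F\|_\infty\leq e^{dT}$. If $x^0\in\R^d$ satisfies $|x^0|\geq1$ and $x\in\C^d$ is at distance $O(h)$ from $x^0$, then \eqref{eq growth} gives
\begin{equation}\label{eq local}
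|F(x)|\leq e^{CT}|x^0|^l,\qquad\text{and}\qquad|F(x)|\leq e^{CT}|x^0|^l\,\delta\quad\text{if }x=(1,\xi,y),\ \xi\in\Xi.
\end{equation}

\textbf{Step 2.} Fix $\zeta\in\NN$. Since $F$ is real, $|F(\zeta)|$ and $M(\zeta)$ depend only on the plane spanned by $\alpha$ and $\beta$. Permute the coordinates so that the minor of $(\alpha,\beta)$ of largest modulus belongs to $(t,z_1)$. By Cramer's rule, the plane has a basis
\[
p=(1,0,p_2,\dots,p_{d-1}),\qquad v=(0,1,v_2,\dots,v_{d-1}),\qquad|p_j|,|v_j|\leq1.
\]
We may take $\alpha=p/|p|$ and $v=|p|\,(\alpha\re\gamma+\beta\im\gamma)$, where $\im\gamma\geq d^{-1/2}$ and $|\gamma|\leq d^{1/2}$. Let $\Phi(w)=F(\zeta+w\bar\zeta)$ and
\[
w(\lambda)=\frac{1+\gamma\lambda}{1+\bar\gamma\lambda},\qquad\Psi(\lambda)=\Phi(w(\lambda))=\frac{F(p+\lambda v)}{|p|^l(1+\bar\gamma\lambda)^l}.
\]
The map $w$ takes the upper half-plane onto the unit disc, so $|\Psi|\leq e^{dT}$ there by \eqref{eq circle}.

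In the next two steps, we find numbers $\varrho_1,\dots,\varrho_J\in[1,2)$ with spacing $1/J$ and a real number $\varsigma$ with $|\varsigma|\leq1/2$ such that
\begin{equation}\label{eq small values}
|\Psi(\lambda_j)|\leq e^{CT-N/3}\qquad\text{at }\lambda_j=H\big(\varsigma+\ii\sqrt{\varrho_j}\big).
\end{equation}
The set $\Xi$ will not depend on $\zeta$, $l$ or $F$.

\textbf{Step 3.} If $T^2\leq Am$, then $H=c_0A/T$. We use a fine grid in a thin slab,
\[
\Xi=\big\{\xi\in\tfrac hN\Z^q:\ |\xi_1|\leq3H,\ |\xi_i|\leq3\text{ for }i\geq2\big\},\qquad|\Xi|\leq CHm^q\leq\frac{CAm^q}T.
\]
For real $|\lambda|\leq H$, write $x^0=p+\lambda v=(1,\xi^*,y^*)$ and choose a lattice point $\xi^0$ nearest to $\xi^*$. By \eqref{eq local}, Lemma \ref{lem grid} applies to $\eta\mapsto e^{-CT}|x^0|^{-l}F(1,\xi^0+h\eta,y^*)$. It yields
\[
|\Psi(\lambda)|=|x^0|^{-l}|F(x^0)|\leq2e^{CT-N}.
\]
Take $\varsigma=0$ and $\varrho_j=1+(j-1)/J$. Seen from $\lambda_j$, the interval $[-H,H]$ has harmonic measure at least $\frac2\pi\arctan2^{-1/2}>\frac13$. Since $\log|\Psi|$ is subharmonic and bounded above by $dT$, this gives \eqref{eq small values}.

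\textbf{Step 4.} If $T^2>Am$, then $q\geq2$ and $H=h$. We now place the points on parabolas, which the line $p+\lambda v$ meets at non-real values of $\lambda$. Let $\Xi$ consist of the points
\[
\xi(\eta)=h\,(\eta_1,\ \eta_2+\eta_1^2,\ \eta_3,\dots,\eta_q)
\]
with $\eta_2\in\frac1J\Z$, $\eta_i\in\frac1N\Z$ for $i\neq2$, $0\leq\eta_1<1$, and $|\eta_i|\leq2/h$ for $i\geq2$. Then $|\Xi|\leq CJ(N/h)^{q-1}\leq CAm^q/T$.

There are exactly $J$ admissible values of $\eta_2$ for which $\varrho=\eta_2-p_2/h-v_2^2/4$ lies in $[1,2)$. These define the $\varrho_j$, and we take $\varsigma=v_2/2$. Fix one such $\eta_2$ and set
\[
\eta_1^*=\lambda_j/h,\qquad\eta_2^*=\eta_2,\qquad\eta_i^*=p_i/h+\eta_1^*v_i\quad(3\leq i\leq q).
\]
From $(\eta_1^*-v_2/2)^2=-\varrho_j$ we get $h(\eta_2+(\eta_1^*)^2)=p_2+\lambda_jv_2$. Hence $p+\lambda_jv=(1,\xi(\eta^*),y^*)$ for some $y^*\in\C^{k-1}$.

Regard $F(1,\xi(\eta),y^*)$ as a polynomial in the $q-1$ variables $\eta_1$ and $\eta_i-\lfloor p_i/h\rfloor$, $i\geq3$. In these variables, $\eta^*$ lies in the polydisc of radius $3$, and the grid of Lemma \ref{lem grid} is mapped into $\Xi$. On the polydisc of radius $R_0$, the argument of $F$ is at distance $O(h)$ from $p$. By \eqref{eq local} and Lemma \ref{lem grid}, we have $|F(p+\lambda_jv)|\leq2e^{CT-N}|p|^l$. As $|1+\bar\gamma\lambda_j|^{-l}\leq e^{CT}$, we again obtain \eqref{eq small values}.

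\textbf{Step 5.} Near $\lambda=0$, the map $w$ is bi-Lipschitz with $w(0)=1$ and $1-|w(\lambda)|\asymp\im\lambda$, with constants depending only on $d$. Also $|\Phi(w)|\leq CM(\zeta)(1-|w|)^{-d-1}$. For small $c_0$, Lemma \ref{lem blaschke} thus applies to the points $w(\lambda_j)$ and gives
\[
|F(\zeta)|=|\Phi(0)|\leq Ce^{-cA}M(\zeta)+e^{CT-N/3}.
\]
Choose $C_0$ so that the last term is at most $e^{-(d+1)T}\leq e^{-A}m^{-d}$. By \eqref{eq beams} and Lemma \ref{lem maximal}, we conclude that $\|F^\sharp\|^2\leq C(l+1)^\nu\,\E|F(\zeta)|^2\leq Ce^{-2cA}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm general}(2)]
\textbf{Step 1.} We use one family of subspaces for each dyadic range of degrees. Let $c_1$ and $c_2$ be small constants, chosen in this order. If $c_2m_*<2$, the zero network suffices. Otherwise, let $m$ be the largest power of two not exceeding $c_2m_*$. For all $j\geq0$ with $m_j:=2^{-j}m\geq2$, apply Proposition \ref{prop sampling} with the parameters $m_j$,
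\[
A_j=C_1(j+1)\qquad\text{and}\qquad T_j=\min\big\{c_1\log\Lambda,\ m_j^{q-q_*}\big\}.
\]
We choose $C_1\geq1$ so that $e^{-cA_j}\leq2^{-js}$, and $c_1$ so that $e^{CT_j}\leq\Lambda^{1/3}$. As $m\leq n^2$, a large $C_*$ ensures that $T_j\geq\log m_j$ and $m^d\leq\Lambda^{1/3}$. The total number of subspaces in the resulting sets $\Sigma_j$ is at most
\[
C\sum_j(j+1)\Big(\frac{m_j^q}{\log\Lambda}+m_j^{q_*}\Big)\leq C\Big(\frac{m^q}{\log\Lambda}+m^{q_*}\Big)\leq n
\]
if $c_2$ is small.

\textbf{Step 2.} Let $u\in U^s$. For $l\leq m$, let $j$ be the last index with $l\leq m_j$, so that $m_j\leq2(l+1)$. Since $\J_lu\in\HH_l$, we have $|\langle F,\J_lu\rangle|\leq\|F^\sharp\|\,\|\J_lu\|$ for $F\in\Pi_l$. Proposition \ref{prop sampling} and the Hahn--Banach theorem on $\Pi_l\oplus C^0(\Sigma_j\cap S)$ give
\[
\J_lu=r_l+\int_{\Sigma_j\cap S}K_{l,\omega}\dd\mu_l(\omega),\qquad\|r_l\|\leq C\Big(\frac{l+1}m\Big)^s\|\J_lu\|,
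\]
where $r_l\in\Pi_l$ and the measure $\mu_l$ has total variation at most $e^{CT_j}\|\J_lu\|$.

We split each $\mu_l$ among the subspaces and apply $\J^{-1}$. By Lemma \ref{lem transfer}(1), this produces a function $f=\sum_{i\leq n}g_i\circ P_i$ with polynomial profiles. Different degrees are orthogonal, so $\|g_i\circ P_i\|_{L^2(B)}\leq m^d\Lambda^{1/3}\leq\Lambda^{2/3}$ and
\[
\|u-f\|_{L^2(B)}^2=\sum_{l\leq m}\|r_l\|^2+\sum_{l>m}\|\J_lu\|^2\leq Cm^{-2s}.
\]

\textbf{Step 3.} Following \cite{MP,GSSV}, let $\sigma$ be a smooth function which agrees, on a sequence of well separated unit balls, with translates of all polynomials with rational coefficients. Then each $g_i\circ P_i$ is a uniform limit of single neurons. Its norm is strictly less than $\Lambda$, so $f$ lies in the closure of $\M_{\sigma,n}(\Lambda)$.
\end{proof}

\section{Conclusion and Further Directions}

We showed that the density theorem for harmonic networks can be upgraded to the rate $n^{-s/(d-k)}$ by a suitable choice of activation, and to no better rate. General neurons approximate the same targets faster. However, an improvement by a factor $n^{-\eps}$ requires $\log\Lambda\gtrsim n^{\eps q/s}$. In this setting, cancellation between very large terms is necessary, and no other construction can avoid it.

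Our results are limited in several respects.
\begin{enumerate}
\item The optimal activation functions are artificial, and we do not bound the biases. For a familiar harmonic activation such as $e^{x_1}\cos x_2$, we only locate the rate between those of Theorem \ref{thm harmonic} and Remark \ref{rem every sigma}.
\item Theorems \ref{thm harmonic} and \ref{thm general} use the symmetry of the ball, and the latter is proved only in $L^2$ and for $\Lambda\geq n^{C_*}$. We do not know whether the same formula holds on other smooth convex domains.
\item The dimension is fixed throughout, and we have not tracked how the constants depend on it.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem counting}}\label{app counting}

We use Warren's theorem \cite{War} in the following form \cite{Alo}: a family of $N$ real polynomials of degree at most $\Delta\geq1$ in $p$ variables attains at most $(CN\Delta)^p$ sign vectors in $\{-1,0,1\}^N$, where $C$ is absolute.

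\begin{proof}
The minimum of $\|u^*-V\phi\|^2+\eta\|\phi\|^2$ over $\phi$ is $1-\langle\Theta u^*,u^*\rangle$. Consider the matrix $Q=(\langle\Theta e_i,e_j\rangle)_{i,j}$, which satisfies $0\leq Q\leq I$ and $\tr Q=\tau$. By Cramer's rule, its entries are quotients of polynomials of degree at most $2\ell\dim Z$ in $(\mathbf P,\eta)$, with the positive denominator $\det(V^*V+\eta)$.

Compare each entry with each multiple of $1/(4D)$ in $[-1,1]$. By Warren's theorem and our hypothesis, the number of possible outcomes is at most $(CD^3\ell\dim Z)^{p+1}<e^{D/16}$. Two matrices with the same outcome differ by at most $1/4$ in operator norm. For each outcome which occurs with $\tau\leq D/8$, fix one such matrix as a representative.

Let $\epsilon\in\{\pm1\}^D$ be uniformly distributed, and let $g$ be an independent standard Gaussian vector. In this proof, $\E$ denotes the expectation over $\epsilon$ and $g$. Using $\cosh t\leq e^{t^2/2}$, we find
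\[
\E\,e^{\epsilon\cdot Q\epsilon/4}=\E\,e^{g\cdot Q^{1/2}\epsilon/\sqrt2}\leq\E\,e^{g\cdot Qg/4}=\det(I-Q/2)^{-1/2}\leq e^{\tau/2}.
\]
For each representative, the event $\epsilon\cdot Q\epsilon\geq D/2$ thus has probability at most $e^{-D/16}$. Some $\epsilon$ avoids all these events. For this choice of signs, $\langle\Theta u^*,u^*\rangle\leq\frac12+\frac14$ whenever $\tau\leq D/8$.
\end{proof}

\section{Proofs of the lemmas from complex analysis}\label{app complex}

\begin{proof}[Proof of Lemma \ref{lem halasz}]
Let $N=r+1$ and $g(\theta)=T_N(\cos\frac\pi{2N}\cos\theta)$, where $T_N$ is the Chebyshev polynomial. Then $|g|\leq1$ and $g(0)=g'(0)=0$. The frequency $-N$ cancels in $g+g'/(\ii N)$, so this function equals $e^{\ii N\theta}W_r(e^{-2\ii\theta})$ for a polynomial $W_r$ of degree at most $r$. We have $W_r(1)=0$ and $W_r(0)=\cos^N\frac\pi{2N}\geq1-2/r$. The Bernstein--Szeg\H{o} inequality $g^2+(g'/N)^2\leq1$ gives $|W_r|\leq1$ on the disc. Finally, the Schwarz--Pick lemma gives $1-|W_r(1-t)|\leq2(1-W_r(0))/t$.
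\end{proof}

\begin{proof}[Proof of Lemma \ref{lem maximal}]
Since $M^2\leq\sum_j(j+1)^{-2d}|\Phi_j|^2$, it suffices to show that
\begin{equation}\label{eq fourier}
\E|\Phi_j|^2\leq C\Big(\frac{j+1}{l+1}\Big)^\nu\|F\|^2.
\end{equation}
By \eqref{eq circle}, we have $\sum_j\E|\Phi_j|^2=\|F\|^2$. This settles the cases $d=2$ and $j>l/4$. Otherwise, write $F=\sum_rF_{l-2r}$ on $S$ with $F_L\in\HH_L$. Rotation invariance and the Funk--Hecke formula give
\[
\sum_j\E|\Phi_j|^2e^{\ii(2j-l)\theta}=\E\big[F(\alpha\cos\theta+\beta\sin\theta)F(\alpha)\big]=\sum_r\|F_{l-2r}\|^2\,\frac{C_{l-2r}^\nu(\cos\theta)}{C_{l-2r}^\nu(1)}.
\]
The generating function shows that $C_L^\nu(\cos\theta)=\sum_{i=0}^Lt_it_{L-i}\,e^{\ii(2i-L)\theta}$, where $t_i=\binom{i+\nu-1}i\asymp(i+1)^{\nu-1}$, and that $C_L^\nu(1)\asymp(L+1)^{2\nu-1}$. Hence
\[
\E|\Phi_j|^2=\sum_{r\leq j}\|F_{l-2r}\|^2\,\frac{t_{j-r}\,t_{l-r-j}}{C_{l-2r}^\nu(1)}.
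\]
Both $l-2r$ and $l-r-j$ lie in $[l/2,l]$, and \eqref{eq fourier} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem grid}]
Let $g_N$ consist of the terms of $g$ which have degree less than $N$ in each variable. By Cauchy's estimates, $|g-g_N|\leq\eps:=d\,2^d(3/R_0)^N$ on the polydisc of radius $3$. In one variable, the absolute values of the Lagrange polynomials of the grid sum to at most
\[
\sum_{j=0}^{N-1}\frac{(4N)^{N-1}}{j!\,(N-1-j)!}=\frac{(8N)^{N-1}}{(N-1)!}\leq(8e)^N
\]
on the disc of radius $3$. Interpolating $g_N$ in each variable gives $|g|\leq e^{-N}+2(8e)^{dN}\eps$ on the polydisc. This is at most $2e^{-N}$ if $R_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem blaschke}]
We pass to a disc which touches the unit circle only at $1$. For $w=(1+2z)/3$, we have
\[
1-|w|^2=\tfrac23(1-|z|^2)+\tfrac12|1-w|^2.
\]
Hence $G(z)=(1-w)^{2d+2}\Phi(w)$ is bounded by $4^{d+1}M$ for $|z|<1$, and $G(-1/2)=\Phi(0)$. If $H$ is small, the same identity shows that the points $z_j$ corresponding to $w_j$ satisfy $1-|z_j|^2\geq cH$.

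Let $b_j(z)=(z-z_j)/(1-\bar z_jz)$. Then $|b_j(-1/2)|\leq e^{-cH}$. Since $|1-\bar z_iz_j|\leq CH$, we also have $|b_i(z_j)|\geq c|i-j|/J$, and therefore
\[
\prod_{i\neq j}|b_i(z_j)|\geq(c/J)^{J-1}(j-1)!\,(J-j)!\geq C^{-J}.
\]
The function $G_0=\sum_jG(z_j)\prod_{i\neq j}b_i/b_i(z_j)$ agrees with $G$ at every $z_j$ and is bounded by $C^J\max_j|\Phi(w_j)|$ on the disc. Applying the maximum principle to $(G-G_0)/\prod_jb_j$ and evaluating at $z=-1/2$ proves the lemma.
\end{proof}

\end{document}
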